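\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[breaklinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Fm}{\mathcal{F}_{\mathrm{MARS}}}
\newcommand{\Fr}{\mathcal{F}_{\mathrm{ridge}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}

\title{Computational barriers for ReLU networks and linear splines in two and three dimensions}
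\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep ReLU network fitted by global least squares estimates any MARS function with $M$ terms at the rate $M/n$, up to logarithmic factors and for every design distribution. We ask whether an efficient method can do the same, and find that computational barriers arise already for two covariates. Every statistical query algorithm with a polynomial budget loses a factor $\exp((\log n)^{1/3-o(1)})$ over the bivariate MARS class. This includes gradient descent on any architecture, if gradients are known up to their sampling error. Over bivariate ridge splines, that is, ReLU networks with one hidden layer, the loss is a power of $n$. Both results are unconditional. Assuming hardness of noisy XOR equations, we also prove a superpolylogarithmic loss for all polynomial-time estimators of ridge splines in dimension three. In each case the regression function lies exactly in the class, the design is known, and the output is unrestricted. The proofs construct short spline expansions that look like noise on the design.
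\end{abstract}

\section{Introduction}

Most risk bounds for deep networks concern a global minimizer of the empirical loss. Such a bound shows that a good network exists and that the data identify it. It does not tell us whether this network, or any other fit of the same quality, can be computed.

The question is particularly concrete in the comparison of networks with linear splines. Eckle and Schmidt-Hieber \cite{ESH} show that a function with $M$ terms in the class underlying MARS \cite{Friedman} can be emulated by a ReLU network of almost the same size. They deduce a risk comparison inequality that holds for every distribution of the covariates. If the regression function is an $M$-term MARS function, it reads
\begin{align}\label{eq.rc}
R(\widehat f,f_0)\leq 4\Delta_n+O\Big(\frac{M\log^3n}{n}\Big),
\end{align}
where $\Delta_n$ is the optimization error of the training method. In this sense networks learn MARS improperly. The usual reason for passing to a larger class is that fitting may become easier. One would therefore like to know whether \eqref{eq.rc} can be attained efficiently and without the term $\Delta_n$. In a fixed small dimension this looks plausible. After discretization there are only polynomially many basis functions, and for one covariate dynamic programming suffices.

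We show that the answer is negative for two covariates, within the statistical query model. Over the bivariate MARS class, an algorithm with polynomially many queries has risk at least $\exp((\log n)^a)M/n$ for every $a<1/3$. Hence \eqref{eq.rc} fails without $\Delta_n$, whatever power of the logarithm is allowed.

An advantage of networks over MARS singled out in \cite{ESH} is that they can form linear combinations of the inputs, as in $(x_1+x_2-1)_+$. Sums of $M$ such functions are ridge splines, or ReLU networks with one hidden layer, and \eqref{eq.rc} holds for them as well. For this class we prove a stronger barrier. In the plane, statistical query algorithms lose a factor $n^c$. In dimension three we obtain a barrier for all polynomial-time algorithms from the hardness of noisy XOR equations. None of the results restricts the output, so they cannot be circumvented by additional depth or by overparametrization.

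There is a large literature on the hardness of learning one-hidden-layer networks, including \cite{Goel,DKKZ,DV,LZZ}. These results let the input dimension grow, as do the lower bounds for greedy trees in \cite{TKB}. Gaps for sparse linear regression are proved in \cite{ZWJ} for sparse outputs and in \cite{BDT} for arbitrary outputs. There the design matrix, or its covariance, can be chosen freely. Here it must arise by evaluating hinge functions at points of a square or a cube, and this constraint is the main difficulty. On the positive side, \cite{KKL} extends the comparison with MARS to oblique basis functions, again for a global minimizer. A convex version of MARS is analyzed in \cite{KFG}, with rates over variation balls rather than the rate $M/n$. We know of no earlier gap between the statistical and the computationally attainable rate for either spline class in a fixed dimension.

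Our constructions use several known ideas. Replacing a function of a concentrated sum by an interpolating polynomial of low degree is taken from Daniely \cite{Daniely} and from Alman and Williams \cite{AW}. Lemma \ref{lem.tensor} is related to the non-rigidity of Kronecker products \cite{Alman}. Digit reversal is classical in range searching \cite{Chazelle}, and obtaining limited independence from expanders goes back to \cite{Siegel}. Cosines of Gaussian projections serve as hard functions in \cite{SZB}. What we add are exact representations of such functions by few hinge functions in two or three variables. They are possible because the polynomial part has few Fourier frequencies, each frequency is cheap for a spline, and each point at which the polynomial fails costs only a constant number of further terms.

Section \ref{sec.classes} introduces the function classes and Section \ref{sec.eff} the models of computation. The main results are stated in Section \ref{sec.main}. Section \ref{sec.tools} collects the building blocks, and the longer proofs are given in Section \ref{sec.proofs}.

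{\it Notation:} Bold letters stand for vectors, and $|\cdot|_2$ and $|\cdot|_\infty$ are the Euclidean and the maximum norm. We write $[q]=\{0,\ldots,q-1\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Linear spline classes and risk comparison}\label{sec.classes}

\subsection{MARS and ridge splines}

The MARS basis functions on $[0,1]^d$ are
\begin{align}\label{eq.mars}
h(\bx)=\prod_{j\in I}\big(s_j(x_j-t_j)\big)_+,\qquad I\subseteq\{1,\ldots,d\},\ s_j\in\{-1,1\},\ t_j\in[0,1].
\end{align}
The ridge basis functions are
\begin{align}\label{eq.ridge}
h(\bx)=(\bw^\top\bx-t)_+,\qquad |\bw|_\infty\leq1,\ |t|\leq1.
\end{align}
All of them are bounded by $d+1$.

\begin{defi}[Spline classes]
Given a function system $\cH$, an $M$-term expansion is a function $\beta_0+\sum_{m=1}^M\beta_mh_m$ with $h_m\in\cH$. The class $\mathcal F_{\cH}(M)$ consists of the $M$-term expansions that map $[0,1]^d$ to $[0,1]$ and satisfy $|\beta_m|\leq1$ for all $m$. For the systems \eqref{eq.mars} and \eqref{eq.ridge} we write $\Fm(M)$ and $\Fr(M)$.
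\end{defi}

\subsection{The risk comparison inequality}

We observe $n$ independent copies of $(\bX,Y)$, where
\[
Y=f_0(\bX)+\eps .
\]
Here $\bX$ has distribution $P$ on $[0,1]^d$, and $\eps$ is standard normal and independent of $\bX$. The risk of an estimator is $R(\widehat f,f_0)=\E\int(\widehat f-f_0)^2\,dP$. If $\widehat f$ takes values in a network class, $\Delta_n$ denotes the expected amount by which its empirical squared loss exceeds the minimum over that class.

Fix $d$ and let $M\leq n$. Theorem 5.1 in \cite{ESH} provides a class of ReLU networks with $O(M\log n)$ non-zero parameters such that \eqref{eq.rc} holds for every estimator in this class, every $P$ and every $f_0\in\Fm(M)$. The elements of $\Fr(M)$ are themselves networks with $O(M)$ parameters. Hence the oracle inequality and entropy bound of \cite{SH}, on which that theorem rests, give \eqref{eq.rc} for $f_0\in\Fr(M)$ too. The minimax risk over either class is thus $O(M\log^3n/n)$, uniformly in $P$.

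For $d=1$, both classes consist of piecewise linear functions with at most $M+1$ pieces. If discontinuous fits are allowed, least squares can be computed by dynamic programming, and the truncated fit has risk $M/n$ up to logarithmic factors. Two is therefore the smallest dimension in which a superpolylogarithmic gap can occur.

\section{Efficient estimators}\label{sec.eff}

All design distributions below are finitely supported. The estimator is given $n$, $M$ and $P$, and it may return any function.

\subsection{Statistical queries}

We use the statistical query model \cite{Kearns,FGRVX} with the tolerance of \cite{Feldman}, which equals the standard error of an empirical mean.

\begin{defi}[SQ estimator]
A query is a measurable function $\varphi(\bx,y)$ of at most polynomial growth in $y$. A real number is an admissible response to $\varphi$ if it differs from $\E\varphi(\bX,Y)$ by at most
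\[
\sqrt{\Var\varphi(\bX,Y)/n}.
\]
An SQ estimator with budget $T$ poses at most $T$ queries, adaptively and possibly at random, and returns a function $\widehat f$. Its risk is the supremum of $R(\widehat f,f_0)$ over all ways of giving admissible responses.
\end{defi}

Gradient descent with $W$ weights and $S$ steps has budget $WS$, if each partial derivative of the expected loss is known up to its standard error. The architecture, loss, penalty and initialization are arbitrary. In particular, the initialization may come from another SQ estimator, such as a greedy spline fit.

The tolerance alone causes no loss. With an unlimited budget one can query $(f-g)(\bx)(y-f(\bx))$ for all pairs $f,g$ in a $1/n$-net of the class and choose $f$ to minimize the largest absolute response, normalized by $\|f-g\|_{L^2(P)}$. This gives risk $O(1/n)$.

\subsection{Polynomial time}

A polynomial-time estimator is a randomized algorithm that reads the sample to polynomially many digits and evaluates $\widehat f$ on the support of $P$ in time polynomial in $n$. Lower bounds for all such estimators require a hypothesis.

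\begin{defi}[Noisy XOR hypothesis]\label{def.xor}
Fix $\alpha,\eta\in(0,1/2)$ and a sequence $K=K(L)$, and put $N=\lfloor L^{\alpha K}\rfloor$. An instance consists of $N$ independent uniform $K$-tuples $(I_{i1},\ldots,I_{iK})$ of distinct elements of $[L]$, together with signs $b_1,\ldots,b_N$. In a null instance the signs are independent and uniform. In a planted instance,
\[
b_i=e_i\prod_{j=1}^Ks_{I_{ij}},
\]
where $\bs$ is uniform on $\{-1,1\}^L$ and the $e_i$ are independent signs with $\Pr(e_i=-1)=\eta$. The hypothesis $\mathrm{XOR}(K,\alpha,\eta)$ states that no algorithm running in time polynomial in $N$ distinguishes the two cases with error probabilities tending to zero as $L\to\infty$.
\end{defi}

The problem is also called sparse learning parity with noise; see \cite{BBTV} for its history and for evidence of hardness. For $K=L^{o(1)}$, the known polynomial-time tests need $L^{(1/2-o(1))K}$ equations, which is consistent with the hypothesis for every $\alpha<1/2$. For polylogarithmic $K$, it is the planted counterpart of Assumption 1.2 in \cite{Daniely}.

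\section{Statistical vs. computationally attainable risk}\label{sec.main}

{\bf MARS in the plane.} Our first result shows that no polylogarithmic remainder can replace $\Delta_n$ in \eqref{eq.rc}.

\begin{thm}\label{thm.mars}
For every $a\in(0,1/3)$ there is a $\delta>0$ with the following property. For all large $n$ there are an integer $M\leq n$ and a distribution $P$ on $[0,1]^2$ such that every SQ estimator with budget $\exp(\exp((\log n)^\delta))$ satisfies
\[
\sup_{f_0\in\Fm(M)}R(\widehat f,f_0)\geq\exp\big((\log n)^a\big)\,\frac Mn .
\]
\end{thm}

The budget exceeds every quasi-polynomial in $n$. The design is explicit: $P$ is uniform on a Hammersley point set, and both of its marginals are uniform on an equispaced grid. The same proof applies to sums of $M$ indicators of axis-parallel rectangles, and hence to the functions fitted by ensembles of regression trees.

\medskip
{\bf Ridge splines in the plane.} If linear combinations of the two inputs are allowed, we obtain a polynomial loss.

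\begin{thm}\label{thm.ridge}
For every $A>0$ there is a $c>0$ with the following property. For all large $n$ there are an integer $M\leq n$ and a distribution $P$ on $[0,1]^2$ such that every SQ estimator with budget $n^A$ satisfies
\[
\sup_{f_0\in\Fr(M)}R(\widehat f,f_0)\geq n^c\,\frac Mn .
\]
Moreover, $P$ can be taken to be the uniform distribution on an equispaced square grid.
\end{thm}

Thus, even on a regular grid, no SQ estimator with a polynomial budget recovers a bivariate one-hidden-layer ReLU network with the exponent of convergence achieved by global least squares.

\medskip
{\bf Arbitrary polynomial-time estimators.} For ridge splines the restriction to statistical queries can be removed.

\begin{thm}\label{thm.xor}
Let $d>1/\alpha$ be an integer, and assume $\mathrm{XOR}(K,\alpha,\eta)$ for a sequence with $K/\log\log L\to\infty$ and $K\leq L^{1/(2d)}$. Then there are constants $c,C>0$ and integers $M=M(L)\leq N$ such that the following holds with $n=N^C$. For every polynomial-time estimator and infinitely many $L$, there are a distribution $P$ on $[0,1]^d$ with at most $N$ atoms and an $f_0\in\Fr(M)$ with
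\[
R(\widehat f,f_0)\geq e^{cK}\,\frac Mn .
\]
\end{thm}

Any $\alpha\in(1/3,1/2)$ gives $d=3$, and any $\alpha>0$ gives some fixed dimension. For $K=\lceil\log^sL\rceil$ the loss is $\exp(c(\log n)^{s/(s+1)})$. If the hypothesis holds for $K=\lceil L^\nu\rceil$ with some small $\nu>0$, the loss is $n^{c/\log\log n}$. Together with \eqref{eq.rc}, the theorem also bounds the optimization error. A polynomial-time method for training the networks in \eqref{eq.rc} has $\Delta_n\geq e^{cK}M/(5n)$ on these instances.

\medskip
{\bf Scope.} The results concern the worst case over the class for suitable designs, which is the setting of \eqref{eq.rc}. They make no claim about design densities that are bounded above and below. For the MARS class we prove a barrier only for statistical queries, and such bounds need not extend to algebraic algorithms, cf.\ \cite{BLRS}. It remains open whether the gap for MARS is polynomial, and whether it holds for all polynomial-time estimators.

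\section{Splines that look like noise}\label{sec.tools}

Estimating $N$ unrelated function values costs $N/n$. We look for random functions on $N$ points whose values appear unrelated, although they admit expansions with $M\ll N$ terms.

\subsection{Flat random functions}

\begin{defi}
Let $\cX$ be a set of $N$ points and let $\ell$ be a positive even integer. A random function $v:\cX\to[-2,2]$ is $\ell$-flat if $\Var v(\bx)\geq2/5$ for all $\bx\in\cX$ and
\[
\big|\E[v(\bx_1)\cdots v(\bx_\ell)]\big|\leq2^\ell N^{-s}\qquad\text{for all }\bx_1,\ldots,\bx_\ell\in\cX,
\]
where $s$ is the number of points that occur exactly once in the list.
\end{defi}

\begin{lem}\label{lem.sq}
Let $\cH$ be a system of functions on $[0,1]^2$ that are bounded by $3$. Let $P$ be uniform on a set $\cX$ of $N\geq12$ points, and let $v$ be $\ell$-flat on $\cX$. Suppose that, with probability at least $0.99$, $v$ agrees on $\cX$ with an $M$-term expansion whose coefficients are bounded by $N^{10}$, where $M\leq N$. Then, for $n\geq N^{25}$ and $u\geq1$, every SQ estimator with budget $u^\ell/200$ satisfies
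\[
\sup_{f_0\in\mathcal F_{\cH}(M)}R(\widehat f,f_0)\geq\frac{cN}{u^2\ell^2n},
\]
with an absolute constant $c>0$.
\end{lem}

The proof is in Section \ref{sec.proofs}. Our flat functions will be polynomials in a short Fourier sum, except at a small fraction of the points. The next two lemmas supply the polynomials.

\begin{lem}\label{lem.interp}
Let $1\leq r\leq t$ be integers and $\psi:\Z\to[-1,1]$. There is a polynomial $p$ of degree at most $2r$ with $p=\psi$ on $\{-r,\ldots,r\}$ and
\[
\max_{|u|\leq t}|p(u)|\leq\min\{e^{4t},3(4t)^{2r}\}.
\]
\end{lem}

\begin{proof}
Newton's formula gives $p(u)=\sum_{i=0}^{2r}a_i\binom{u+r}{i}$, where $a_i$ is the $i$-th forward difference of $\psi$ at $-r$. We have $|a_i|\leq2^i$, and $|\binom{u+r}{i}|\leq(2t)^i/i!$ for $|u|\leq t$. Hence $|p(u)|\leq\sum_{i\leq2r}(4t)^i/i!$.
\end{proof}

\begin{lem}\label{lem.psi}
There is an absolute constant $C_1\geq8$ with the following property. Fix $\delta\in(0,1)$, and put $\gamma=\sqrt{8\log N}$ and $r=\lceil C_1\delta\gamma^2\rceil$. Let $p$ be the Taylor polynomial of $s\mapsto\cos(\gamma s)$ of degree $r-1$ at zero. For all large $N$ there is a measurable $\psi:\R\to\R$ such that
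\begin{itemize}
\item[(i)] $\psi=p$ on $[-\delta\gamma,\delta\gamma]$;
\item[(ii)] $|\psi(s)-\cos(\gamma s)|\leq1/100$ for all $s$;
\item[(iii)] $|\E\psi(s+Z)|\leq1/N$ for all $s$, where $Z\sim\mathcal N(0,1/2)$.
\end{itemize}
\end{lem}

This lemma is also proved in Section \ref{sec.proofs}. The exact equality in (i) is what places the regression function inside the spline class.

\subsection{Products of signs as sums of rectangles}

Let $N=q^K$, and map $\bz=(z_1,\ldots,z_K)\in[q]^K$ to
\begin{align}\label{eq.ham}
\bx(\bz)=\Big(\sum_{j=1}^Kz_jq^{-j},\ \sum_{j=1}^Kz_jq^{-(K+1-j)}\Big).
\end{align}
The two coordinates have the same digits in opposite order. The image is the Hammersley point set, which we identify with $[q]^K$. A \emph{fiber in direction $j$} is a set of $q$ points obtained by fixing all digits except $z_j$.

\begin{lem}\label{lem.rect}
Every fiber and every single point is the intersection of the Hammersley set with an axis-parallel rectangle. On the Hammersley set, its indicator is a linear combination of at most $16$ MARS basis functions with coefficients bounded by $N^2$.
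\end{lem}

\begin{proof}
Fixing $z_1,\ldots,z_{j-1}$ means restricting $x_1$ to an interval $[a,b)$. Fixing $z_K,\ldots,z_{j+1}$ does the same for $x_2$. A single point is determined by an interval for $x_1$. All endpoints and all coordinates are multiples of $1/N$. For such $x\geq0$, the indicator $\ind(x<a)$ vanishes if $a=0$, and otherwise
\[
\ind(x<a)=N(a-x)_+-N(a-1/N-x)_+ .
\]
An interval therefore needs at most four hinge functions, and a rectangle at most sixteen products.
\end{proof}

Linear combinations of fiber indicators form a space of dimension at most $KN/q$. Nevertheless, every product of signs agrees with an element of this space at almost all points.

\begin{lem}\label{lem.tensor}
Let $\chi(\bz)=\prod_{j=1}^K\chi_j(z_j)$ with $\chi_j:[q]\to\{-1,1\}$. There are functions $g_1,\ldots,g_K$, bounded by $2^K$, such that $g_j$ does not depend on $z_j$ and $\chi=\sum_jg_j$ at all but at most $2^{-K}N$ points.
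\end{lem}

\begin{proof}
Let $c_j$ be a most frequent value of $\chi_j$. Telescoping gives
\[
\prod_{j=1}^K\chi_j-\prod_{j=1}^K(\chi_j-c_j)=\sum_{j=1}^Kc_j\prod_{i<j}(\chi_i-c_i)\prod_{i>j}\chi_i .
\]
Let $g_j$ be the $j$-th summand. The second product on the left is non-zero at no more than $(q/2)^K$ points.
\end{proof}

\subsection{Ridge functions on a grid}

\begin{lem}\label{lem.ridge}
Identify $\bz\in[Q]^d$ with $\bx=\bz/Q$. The following representations hold on this grid.
\begin{itemize}
\item[(i)] Let $H\geq1$ and $\ba\in\Z^d$ with $|\ba|_\infty\leq H$. A function of $\ba^\top\bz$ that is bounded by $B$ is a linear combination of at most $3dHQ$ ridge basis functions with coefficients bounded by $2dHQB$.
\item[(ii)] The indicator of a point is a linear combination of three ridge basis functions with coefficients bounded by $2dQ^d$.
\end{itemize}
\end{lem}

\begin{proof}
The integer $y=\ba^\top\bz$ takes at most $dHQ$ values $u$, each with $|u|+1\leq dHQ$, and
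\[
\ind(y=u)=(y-u+1)_+-2(y-u)_++(y-u-1)_+ .
\]
Each of these hinge functions is $dHQ$ times a function of the form \eqref{eq.ridge}. This proves (i). For (ii), take $\ba=(1,Q,\ldots,Q^{d-1})$, for which $y$ determines $\bz$.
\end{proof}

\section{Proofs}\label{sec.proofs}

\begin{proof}[\bf Proof of Lemma \ref{lem.sq}]
We first show that, for every $\bc\in\R^{\cX}$,
\begin{align}\label{eq.moment}
\E\Big(\sum_{\bx}c_{\bx}v(\bx)\Big)^\ell\leq(2\ell|\bc|_2)^\ell .
\end{align}
Expand the power and group the $\ell$-tuples by the partition of $\{1,\ldots,\ell\}$ that records which points coincide. There are at most $\ell^\ell$ partitions. By flatness, apart from an overall factor $2^\ell$, a block of size one contributes at most $N^{-1}\sum|c_{\bx}|\leq|\bc|_2$. A block of size $k\geq2$ contributes at most $\sum|c_{\bx}|^k\leq|\bc|_2^k$. This gives \eqref{eq.moment}.

Put $\lambda^2=c_0N/(u^2\ell^2n)$, with an absolute constant $c_0\leq1$ chosen below. Then $\lambda\leq N^{-12}$. Call $v$ representable if it agrees with an expansion $g$ as in the statement, and in that case set $f_v=1/2+\lambda g$. Since $|\lambda g|\leq3(M+1)N^{-2}\leq1/2$ on $[0,1]^2$, we have $f_v\in\mathcal F_{\cH}(M)$.

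For a query $\varphi$, define
\[
H_{\bx}(a)=\E\varphi(\bx,1/2+a+\eps),\qquad\overline\varphi=\frac1N\sum_{\bx}H_{\bx}(0).
\]
The number $\overline\varphi$ does not depend on $v$. We show that it is an admissible response for most $v$.

Fix $v$ and $\bx$. Put $a=\lambda v(\bx)$, $\Phi=\varphi(\bx,1/2+a+\eps)$ and $\sigma_{\bx}^2=\Var\Phi$. With the likelihood ratio $\Lambda=\exp(-a\eps-a^2/2)$,
\[
H_{\bx}(a)=\E\Phi,\qquad H_{\bx}(0)=\E[\Phi\Lambda],\qquad H_{\bx}'(0)=\E[\Phi(a+\eps)\Lambda].
\]
The variables $(a+\eps)\Lambda$ and $1-\Lambda-a(a+\eps)\Lambda$ are centered. For $|a|\leq1$, their $L^2$ norms are at most $C$ and $Ca^2$, respectively. The second bound follows from Taylor's formula, because this variable and its derivative in $a$ vanish at $a=0$. By the Cauchy--Schwarz inequality,
\[
|H_{\bx}'(0)|\leq C\sigma_{\bx},\qquad|H_{\bx}(a)-H_{\bx}(0)-aH_{\bx}'(0)|\leq4C\lambda^2\sigma_{\bx}.
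\]
Let $\sigma^2$ be the variance of $\varphi(\bX,Y)$ under $f_v$. Then $N^{-1}\sum\sigma_{\bx}^2\leq\sigma^2$, and hence
\[
|\E_{f_v}\varphi-\overline\varphi|\leq\frac\lambda N\Big|\sum_{\bx}H_{\bx}'(0)v(\bx)\Big|+4C\lambda^2\sigma .
\]
The vector $\bc=(H_{\bx}'(0))_{\bx}$ does not depend on $v$. By \eqref{eq.moment} and Markov's inequality, $|\sum c_{\bx}v(\bx)|\leq2\ell u|\bc|_2$ with probability at least $1-u^{-\ell}$. On this event, using $|\bc|_2\leq C\sqrt N\sigma$ and $N\leq\sqrt n$,
\[
|\E_{f_v}\varphi-\overline\varphi|\leq(2C\sqrt{c_0}+4Cc_0)\frac{\sigma}{\sqrt n}\leq\frac{\sigma}{\sqrt n}
\]
for small enough $c_0$.

Under $f_v$, respond to each query with $\overline\varphi$ if this is admissible, and with the exact expectation otherwise. Compare this with the run that uses the same internal randomness and always receives $\overline\varphi$. The queries and the output $\widetilde f$ of the second run are independent of $v$. By a union bound, the event $\mathcal E$ that $v$ is representable and the two runs coincide has probability at least $0.985$.

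Let $\widetilde v$ be $(\widetilde f-1/2)/\lambda$, truncated to $[-2,2]$. Independence gives $\E(\widetilde v(\bx)-v(\bx))^2\geq2/5$, and the squared difference never exceeds $16$. Therefore
\[
\E\Big[\ind_{\mathcal E}\int(\widehat f-f_v)^2dP\Big]\geq\lambda^2\Big(\frac25-16\cdot0.015\Big)=0.16\,\lambda^2 .
\]
The risk is thus at least $0.16\lambda^2$ for some representable $v$.
\end{proof}

For Theorem \ref{thm.mars} we use the following expander, which is the case $h=2$ of the cited result. Its linearity in characteristic two was noted in \cite{Cheraghchi}.

\begin{lem}[Theorem 3.3 in \cite{GUV}]\label{lem.guv}
Let $\F_t$ be the field with $t$ elements, let $\Pi$ be an irreducible polynomial of degree $m$ over $\F_t$, and let $\kappa\geq1$. For a polynomial $f$ over $\F_t$ of degree less than $m$ and $y\in\F_t$, put
\[
A_yf=\big((f^{2^i}\bmod\Pi)(y)\big)_{i=0,\ldots,\kappa-1}\in\F_t^\kappa .
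\]
For every set $S$ of at most $2^\kappa$ such polynomials, the set $\{(y,A_yf):y\in\F_t,\ f\in S\}$ has at least $(t-(m-1)\kappa)|S|$ elements.
\end{lem}

\begin{proof}[\bf Proof of Theorem \ref{thm.mars}]
Choose $a<\theta<1/3$ and $0<\delta<\delta'<\min\{\theta,1/3-\theta\}$. With $m_0=(\log_2n)/25$, set
\[
k=\lceil m_0^\theta\rceil,\quad K=\lfloor m_0/k\rfloor,\quad m=kK,\quad q=2^k,\quad N=q^K=2^m .
\]
Then $N^{25}\leq n$, $k\sim m^\theta$ and $K\sim m^{1-\theta}$. Let $P$ be uniform on the Hammersley set \eqref{eq.ham}. Put $\kappa=\lceil m^{\delta'}\rceil$ and $\ell=2^\kappa$, and let $t$ be the power of two with $2m\kappa\leq t<4m\kappa$.

\emph{A flat function.} Writing each digit $z_j$ in binary identifies $[q]^K$ with $\F_2^m$, and so with the polynomials over $\F_t$ of degree less than $m$ that have coefficients in $\{0,1\}$. Squaring is additive in characteristic two. Hence the maps $\bz\mapsto A_y\bz$ of Lemma \ref{lem.guv} are $\F_2$-linear. Let $\xi_y(\bw)$, for $y\in\F_t$ and $\bw\in\F_t^\kappa$, be independent and uniform on $\{-1,0,1\}$. Define
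\[
U(\bz)=\sum_{y\in\F_t}\xi_y(A_y\bz),\qquad v(\bz)=\cos\big(2\pi U(\bz)/3\big).
\]
Let $S$ be a non-empty set of at most $\ell$ points. The $t|S|$ pairs $(y,A_y\bz)$ with $\bz\in S$ take more than $t|S|/2$ values, so some value is taken exactly once. For the corresponding point, $U(\bz)$ modulo $3$ is uniform and independent of the values of $U$ at the other points of $S$. Removing this point and repeating the argument shows that the variables $v(\bz)$, $\bz\in S$, are independent. They have mean zero and variance $1/2$. Hence $v$ is $\ell$-flat.

\emph{Reduction to few characters.} Let $r=\lceil2\sqrt{tk}\,\rceil$, which is at most $t$ for large $n$. Let $p$ be the polynomial of Lemma \ref{lem.interp} for $\psi(u)=\cos(2\pi u/3)$. Hoeffding's inequality gives $\Pr(|U(\bz)|>r)\leq2e^{-2k}$. By Markov's inequality, with probability tending to one,
\begin{align}\label{eq.out}
v=p(U)\quad\text{at all but at most $N/q$ points.}
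\end{align}
A Walsh character is a function $\bz\mapsto(-1)^{\ba^\top\bz}$ with $\ba\in\F_2^m$. By linearity of $A_y$, every function of $A_y\bz$ is a combination of at most $t^\kappa$ Walsh characters, among them the constant one. Thus $U$ involves at most $t^{\kappa+1}$ characters. Products of characters are characters, so $p(U)$ involves at most $D=t^{2r(\kappa+1)}$. Since $3\theta+3\delta'<1$,
\[
\log_2D=O\big(m^{(1+\theta+3\delta')/2}\log m\big)=o(K).
\]
In particular, $D\leq2^{K/2}$ for large $n$. Each Walsh coefficient of $p(U)$ is bounded by $\max|p(U)|\leq3(4t)^{2r}\leq D$. The absolute values of the coefficients therefore sum to at most $2^K$.

\emph{Representation by MARS functions.} A Walsh character is a product of signs $\prod_j\chi_j(z_j)$. Apply Lemma \ref{lem.tensor} to each character in $p(U)$ and add the results. This gives functions $G_j$, bounded by $4^K$ and constant on the fibers in direction $j$, such that $p(U)=\sum_jG_j$ at all but at most
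\[
D\,2^{-K}N\leq2^{-K/2}N\leq N/q
\]
points. On the event \eqref{eq.out}, the difference $v-\sum_jG_j$ is supported on at most $2N/q$ points, and it is bounded by $1+K4^K\leq N$. There are $KN/q$ fibers. By Lemma \ref{lem.rect}, $v$ agrees on the design with a MARS expansion that has
\[
M=16(K+2)N/q\leq N
\]
terms and coefficients bounded by $N^3$.

Now apply Lemma \ref{lem.sq} with $u=2$. For large $n$, the budget $2^\ell/200$ exceeds $\exp(\exp((\log n)^\delta))$, and the risk is at least
\[
\frac{cN}{\ell^2n}\geq\frac{c\,2^{k-2\kappa}}{K+2}\cdot\frac Mn .
\]
Since $\kappa=o(k)$ and $k$ is of order $(\log n)^\theta$, the first factor on the right exceeds $\exp((\log n)^a)$ for large $n$.
\end{proof}

Lemma \ref{lem.psi} relies on a quantitative Logvinenko--Sereda inequality.

\begin{lem}[Theorem 1 in \cite{Kovrijkine}]\label{lem.ls}
Suppose that the measurable set $E\subseteq\R$ covers at least half of every interval of length $a$. If the Fourier transform of $g\in L^1(\R)$ is supported in an interval of length $b$, then $\|g\|_{L^1(\R)}\leq e^{C(ab+1)}\|g\|_{L^1(E)}$, with an absolute constant $C$.
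\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem.psi}]
Let $I=[-\delta\gamma,\delta\gamma]$ and $E=\R\setminus I$. Let $V$ be the space of real integrable functions whose Fourier transform is supported in $[-2\gamma,2\gamma]$. Lemma \ref{lem.ls} with $a=4\delta\gamma$ and $b=4\gamma$ gives, for large $N$,
\[
\|g\|_{L^1(\R)}\leq e^{C_0\delta\gamma^2}\|g\|_{L^1(E)}\qquad\text{for all }g\in V,
\]
where $C_0$ is absolute. Put $C_1=\max\{8,C_0+1\}$. On $I$, define $\zeta(s)=\cos(\gamma s)-p(s)$. Taylor's formula gives
\[
|\zeta(s)|\leq(\delta\gamma^2)^r/r!\leq(e/C_1)^r\leq e^{-r}.
\]
Consequently $g|_E\mapsto-\int_I\zeta g$, for $g\in V$, is a well-defined linear functional on a subspace of $L^1(E)$, of norm at most $e^{-\delta\gamma^2}$. By the Hahn--Banach theorem it is represented by a function on $E$ with the same bound. We use this function to extend $\zeta$ to $\R$. Then $|\zeta|\leq e^{-\delta\gamma^2}$ everywhere, and $\int_\R\zeta g=0$ for all $g\in V$. The function $\psi(s)=\cos(\gamma s)-\zeta(s)$ satisfies (i), and it satisfies (ii) for large $N$.

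The density $g_0$ of $Z$ has Fourier transform $e^{-\omega^2/4}$. Fix a smooth even function $\beta$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $g_1$ have Fourier transform $\beta(\omega/\gamma)e^{-\omega^2/4}$. All translates of $g_1$ lie in $V$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|g_0-g_1\|_{L^1}\leq C\Big(\int(1+s^2)(g_0-g_1)^2(s)\,ds\Big)^{1/2}\leq Ce^{-\gamma^2/5}.
\]
Thus $|\E\zeta(s+Z)|\leq Ce^{-\gamma^2/5}$. Also $|\E\cos(\gamma(s+Z))|\leq e^{-\gamma^2/4}$. Since $\gamma^2=8\log N$, this proves (iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm.ridge}]
Let $\ell\geq4$ be an even integer, to be chosen depending on $A$. Put $\delta=c_1/\log\ell$ with a small absolute constant $c_1\leq1/5$. Take a prime $q\in[n^{1/50}/2,n^{1/50}]$ and set $N=q^2$. Then $N^{25}\leq n\leq N^{26}$ for large $n$. Let $P$ be uniform on the points $\bz/q$ with $\bz\in[q]^2$.

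\emph{A flat function.} Put $J=\lceil16\ell^2\log N\rceil$. There are $\bw_1,\ldots,\bw_J\in[q]^2$ such that
\begin{align}\label{eq.freq}
\Big|\frac1J\sum_{j=1}^J\cos(2\pi\bw_j^\top\bz/q)\Big|\leq\frac1{2\ell}\qquad\text{for all }\bz\not\equiv0\pmod q .
\end{align}
Indeed, for independent uniform $\bw_j$, Hoeffding's inequality bounds the failure probability at each $\bz$ by $2N^{-2}$. Fix such frequencies. With independent standard normal $\xi_j,\xi_j'$, define
\[
S(\bz)=\frac1{\sqrt J}\sum_{j=1}^J\big(\xi_j\cos(2\pi\bw_j^\top\bz/q)+\xi_j'\sin(2\pi\bw_j^\top\bz/q)\big),\qquad v=\psi(S).
\]
Here and below, $\psi,p,r$ and $\gamma$ are as in Lemma \ref{lem.psi}. Each $S(\bz)$ is standard normal. Since $\Var\cos(\gamma S(\bz))\to1/2$, property (ii) gives $|v|\leq2$ and $\Var v(\bz)\geq2/5$ for large $N$.

By \eqref{eq.freq}, the covariance matrix of $S$ at any set of at most $\ell$ points has smallest eigenvalue at least $1/2$. On such a set, $S$ has the law of $S'+Z$, where the coordinates of $Z$ are independent $\mathcal N(0,1/2)$ variables that are independent of $S'$. Given $S'$, the values of $v$ are independent. By (iii), their conditional means are bounded by $1/N$. Hence $v$ is $\ell$-flat.

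\emph{Reduction to few characters.} The field $S$ is a combination of $2J$ characters $\bz\mapsto\exp(2\pi i\,\bw^\top\bz/q)$. For large $N$ we have $2J/r\leq\ell^2/\delta$ and $r\leq9C_1\delta\log N$. The number of characters in $p(S)$ is therefore at most
\[
\binom{2J+r}{r}\leq\Big(\frac{6\ell^2}{\delta}\Big)^r\leq N^{1/8}.
\]
The last step holds for a small enough absolute $c_1$, because $\delta\log(6\ell^2/\delta)\leq c_1(5+\log(1/c_1))$.

We have $\Pr(|S(\bz)|>\delta\gamma)\leq2N^{-4\delta^2}$. Markov's inequality and a union bound show that, with probability tending to one,
\[
v=p(S)\ \text{ at all but at most $N^{1-3\delta^2}$ points},\qquad\max_{\bz}|S(\bz)|\leq2\sqrt{\log N}.
\]
On this event $|p(S)|\leq e^{\gamma|S|}\leq N^6$. The Fourier coefficients of $p(S)$ obey the same bound.

\emph{Representation by ridge functions.} Let $\bw\not\equiv0$. Divide $[0,q)^2$ into $\lfloor\sqrt q\rfloor^2<q$ equal squares. Two of the $q$ multiples of $\bw$, reduced modulo $q$, lie in the same square. Their difference $\ba$ satisfies $|\ba|_\infty\leq2\sqrt q$ and $\ba\equiv k\bw$ for some $k\not\equiv0$. As $q$ is prime, $k$ is invertible, and the character with frequency $\bw$ is a function of $\ba^\top\bz$.

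By Lemma \ref{lem.ridge}(i), the real part of each Fourier term of $p(S)$ needs at most $12N^{3/4}$ ridge basis functions. We correct the points where $v\neq p(S)$ with Lemma \ref{lem.ridge}(ii). For large $N$, this represents $v$ with at most
\[
12N^{7/8}+3N^{1-3\delta^2}\leq M:=\lfloor N^{1-2\delta^2}\rfloor
\]
terms and with coefficients bounded by $N^{10}$.

Finally, choose $\ell$ so large that $\ell\delta^2/2\geq26A+1$, and apply Lemma \ref{lem.sq} with $u=N^{\delta^2/2}$. For large $n$, the budget $u^\ell/200$ exceeds $n^A$, and the risk is at least $c\ell^{-2}N^{\delta^2}M/n\geq n^{\delta^2/27}M/n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm.xor}]
We turn an accurate estimator into a test, in the spirit of \cite{DLS}. All limits are taken as $L\to\infty$.

\emph{The design.} By the prime number theorem, for large $L$ there are distinct primes $q_1,\ldots,q_K$ in $[L^{1/d},2L^{1/d}]$. Put $Q=\prod_jq_j\leq2^KL^{K/d}$, and fix injections $\iota_j:[L]\to[q_j]^d$. Given an instance, the Chinese remainder theorem yields points $\bz_i\in[Q]^d$ with
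\[
\bz_i\equiv\iota_j(I_{ij})\pmod{q_j},\qquad j=1,\ldots,K.
\]
Let $P$ be the empirical distribution of the points $\bx_i=\bz_i/Q$, $i=1,\ldots,N$. It can be computed in polynomial time and does not involve the signs $b_i$.

\emph{The planted parities form a ridge spline.} Given $\bs$, choose functions $\sigma_j:[q_j]^d\to\{-1,1\}$ with $\sigma_j(\iota_j(l))=s_l$ for all $l\in[L]$. Put
\[
U(\bz)=\sum_{j=1}^K\sigma_j(\bz\bmod q_j),\qquad v_i=\prod_{j=1}^Ks_{I_{ij}}=\cos\big(\pi(K-U(\bz_i))/2\big).
\]
Fix $\delta\in(0,1/2)$ with $(1+2\delta(d+1))/d<\alpha$, and let $r=\lfloor\delta K\rfloor$. Let $p$ be the polynomial of Lemma \ref{lem.interp} for $t=K$ and $\psi(u)=\cos(\pi(K-u)/2)$. Each $U(\bz_i)$ is a sum of $K$ independent uniform signs. By the inequalities of Hoeffding and Markov, with probability tending to one, $v_i=p(U(\bz_i))$ for all but at most $Ne^{-\delta^2K/4}$ indices. Call this event $\mathcal G$. It depends only on the tuples and on $\bs$.

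Write $p(U)$ as a multilinear polynomial in $\sigma_1,\ldots,\sigma_K$. It has at most $2^K$ monomials, each of degree at most $2r$. Its coefficients are the Walsh coefficients of a function bounded by $e^{4K}$, so they obey the same bound. A monomial depends only on $\bz$ modulo a product $Q'$ of at most $2r$ of the primes, and $Q'\leq D:=(2L^{1/d})^{2r}$. It is therefore a combination of at most $D^d$ characters $\exp(2\pi i\,\ba^\top\bz/Q')$, with $|\ba|_\infty\leq D$ and with coefficients bounded by one. By Lemma \ref{lem.ridge}(i), $p(U)$ has a ridge expansion with at most
\[
3d\,2^KD^{d+1}Q\leq2^{O(K)}L^{(1+2\delta(d+1))K/d}\leq e^{-K}N
\]
terms for large $L$. We correct the exceptional points with Lemma \ref{lem.ridge}(ii). On $\mathcal G$, this gives an expansion $g$ with
\[
M=\lfloor Ne^{-\delta^2K/5}\rfloor
\]
terms and with $g(\bx_i)=v_i$ for all $i$. Its coefficients are bounded by $N^{C_2}$ for an integer $C_2=C_2(\alpha,d)$. Put
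\[
n=N^{2C_2+5},\qquad\lambda^2=\frac{N}{2n\log^2N}.
\]
Then $\lambda\leq N^{-C_2-2}$, so $f_0=1/2+\lambda g$ belongs to $\Fr(M)$ for large $L$.

\emph{Simulating the sample.} We convert the noisy signs into Gaussian observations, similarly to \cite{MW}. Draw $n$ indices uniformly from $\{1,\ldots,N\}$, and let $n_i$ count the occurrences of $i$. With probability tending to one, $1\leq n_i\leq2n/N$ for all $i$; otherwise the test answers arbitrarily. Put $\mu_i=\lambda\sqrt{n_i}\leq1/\log N$. With $\phi$ the standard normal density, define
\[
\phi_i(w)=\frac{\phi(w-\mu_i)+\phi(w+\mu_i)}2,\qquad\tau_i(w)=\frac{\tanh(\mu_iw)}{1-2\eta}\,\ind\big(|w|\leq3\sqrt{\log N}\big).
\]
The functions $\tau_i$ are odd and tend to zero uniformly. Hence $\phi_i(1+b_i\tau_i)$ is a probability density, and we draw $W_i$ from it, independently over $i$. To the $n_i$ draws of index $i$ we assign the covariate $\bx_i$ and the responses
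\[
\frac12+\frac{W_i}{\sqrt{n_i}}+Z_{il}-\frac1{n_i}\sum_{l'=1}^{n_i}Z_{il'},\qquad l=1,\ldots,n_i,
\]
with independent standard normal $Z_{il}$. The digits read by the estimator can be generated in polynomial time, up to total variation error $o(1)$.

Consider a planted instance, and condition on the tuples, on $\bs$ and on the drawn indices. Averaging over the $e_i$ shows that the $W_i$ are independent with densities $\phi_i(1+(1-2\eta)v_i\tau_i)$. For $|w|\leq3\sqrt{\log N}$, this density equals
\[
\phi_i(w)\big(1+v_i\tanh(\mu_iw)\big)=\phi(w-\mu_iv_i).
\]
The law of $W_i$ is therefore within $N^{-2}$ of $\mathcal N(\mu_iv_i,1)$ in total variation. If it were exactly this normal law, the responses at index $i$ would be independent $\mathcal N(1/2+\lambda v_i,1)$ variables. On $\mathcal G$, the simulated sample is thus within total variation $o(1)$ of a sample from the regression model with design $P$ and regression function $f_0$.

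\emph{The test.} Let $c=\delta^2/10$. Suppose that some polynomial-time estimator has risk less than $e^{cK}M/n$ for all large $L$, all $P$ with at most $N$ atoms and all $f_0\in\Fr(M)$. This bound is at most $e^{-cK}N/n$. It is $o(\lambda^2)$, because $\log\log N\leq\log K+\log\log L=o(K)$.

Run the estimator on the simulated sample. Let $\widehat v_i$ be $(\widehat f(\bx_i)-1/2)/\lambda$, truncated to $[-1,1]$, and compute
\[
\Gamma=\frac1N\sum_{i=1}^N\widehat v_ib_i .
\]
In the planted case, Markov's inequality gives $N^{-1}\sum_i(\widehat v_i-v_i)^2\to0$ in probability. Hence $\Gamma-N^{-1}\sum_ie_i\to0$, and so $\Gamma\to1-2\eta$ in probability.

In the null case, condition on the tuples, the drawn indices, all $W_i$ and $Z_{il}$, and the randomness of the estimator. This fixes the $\widehat v_i$. By Bayes' formula, the $b_i$ are conditionally independent with means $\tau_i(W_i)$, which tend to zero uniformly. Thus $\Gamma\to0$ in probability.

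Comparing $\Gamma$ with $(1-2\eta)/2$ gives a polynomial-time test whose error probabilities tend to zero. This contradicts $\mathrm{XOR}(K,\alpha,\eta)$.
\end{proof}

\end{document}
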